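\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\BFGS}{BFGS}
\DeclareMathOperator{\spn}{span}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]

\begin{document}

\begin{center}
{\Large\bf The Rate of the Quasi-Newton Method for Composite\\[3pt]
Multiobjective Optimization with Arbitrarily Many Objectives}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
The BFGS method of Peng and Yao for composite multiobjective optimization in $\R^n$ keeps one matrix for each of the $m$ objectives, and one inaccurate matrix can spoil a step. We determine how its worst-case rate depends on $m$. For Lipschitz Hessians, and under their lower bound on the matrices, the error after $k$ iterations is at most $Ck^{-\gamma k}$ for every $\gamma<1/(2^n-2)$, with $C$ independent of $m$. The lower bound on the matrices holds automatically for quadratic smooth parts and for nearly optimal starting points. The exponential dependence on $n$ is necessary: the best exponent valid for all $m$ is $\Theta(2^{-n})$. More generally, for large $n$, the worst-case error with at most $k^\beta$ objectives is $k^{-\Theta(\max\{1-\beta,\,2^{-n}\})k}$.

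\section{Introduction}

We study the composite multiobjective optimization problem
\begin{equation}\tag{CMOP}
\min_{x\in\R^n}F(x)=(f_1(x),\dots,f_m(x))^T,\qquad f_i=g_i+h_i,
\end{equation}
in which the functions $g_i:\R^n\to\R$ are strongly convex and of class $C^2$, and the functions $h_i:\R^n\to\R$ are convex and possibly nonsmooth.

Descent methods for (CMOP) include the proximal gradient method \cite{TFY,TFY2} and Newton-type methods \cite{FGS,CJTY}. Quasi-Newton methods with one BFGS matrix per objective were studied for smooth problems by Povalej \cite{P} and by Prudente and Souza \cite{PS1,PS2}. The latter authors prove superlinear convergence by verifying the Dennis--Mor\'e condition \cite{DM} for each objective separately. For composite problems, Peng and Yao \cite{PY} combined such matrices with an Armijo line search. Assuming that the matrices stay uniformly positive definite, they proved that accumulation points are Pareto optimal, and they left the rate open. Jiang \cite{J} obtained superlinear convergence of a nonmonotone variant with the Dennis--Mor\'e condition as a hypothesis. Chen and Yang \cite{CY} use a hypothesis of the same type for a method with one common matrix. For a single smooth objective, explicit local bounds of the form $(C/k)^{k/2}$ are due to Rodomanov and Nesterov \cite{RN} and to Jin and Mokhtari \cite{JM}.

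We ask whether the superlinear convergence of the method of \cite{PY} is uniform in the number of objectives. This matters when the objectives come from a fine discretization of a set of scenarios. The linear rate of the proximal gradient method \cite{TFY2} does not involve $m$. For BFGS, however, the classical argument only shows that each matrix is inaccurate at few steps, and different matrices may be inaccurate at different steps. Adding these estimates gives a bound of the form $(Cm/k)^{k/2}$, which says nothing for $k\le m$.

We show that the objectives can indeed take turns in spoiling the steps, but that this effect saturates. Let $\gamma_n(\beta)$ be the supremum of the exponents $\gamma$ for which a bound $\|x^k-x^*\|\le Ck^{-\gamma k}$ holds whenever $m\le k^\beta$, with $C$ independent of $m$. The value $\beta=\infty$ means that $m$ is unrestricted. We prove that, for an absolute constant $C_0$ and all $n$ with $2^n>C_0$,
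\begin{equation}\label{main}
\max\Big\{\frac{1-\beta}{2},\,\frac1{2^n-2}\Big\}\le\gamma_n(\beta)\le\max\Big\{1-\beta,\,\frac{C_0}{2^n}\Big\},\qquad 0<\beta\le\infty .
\end{equation}
The left inequality holds for every $n\ge2$. To our knowledge, neither a superlinear bound independent of $m$ nor a lower bound of this kind was known. The uniform bound appears to be new even when all $h_i$ vanish.

Section 2 collects facts about a merit function and the BFGS update. Section 3 states the algorithm and proves an estimate for products of projections that holds for all inner products at once. Sections 4 and 5 prove the left and right inequalities in \eqref{main}, and Section 6 lists what remains open.

\section{Preliminaries}

Throughout, $n\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm. Inequalities between vectors are componentwise, and $\preceq$ is the semidefinite order on symmetric matrices. For $A\succ0$ and $u\ne0$, put $\langle v,w\rangle_A=v^TAw$, $\|v\|_A^2=v^TAv$ and
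\[
P_u^A=I-\frac{uu^TA}{u^TAu}.
\]
This is the $A$-orthogonal projection with kernel $\R u$, which we call the projection along $u$. It does not increase $\|\cdot\|_A$, and $(P_u^A)^TA=AP_u^A$.

\begin{definition}
Let $S(x)=\{y:F(y)\le F(x)\}$. The point $x$ is a Pareto optimum if $F$ is constant on $S(x)$. As in \cite{TFY2}, we measure progress by the merit function
\[
\Delta(x)=\sup_{y\in\R^n}\min_{i}\,\{f_i(x)-f_i(y)\}\ge0 .
\]
\end{definition}

\begin{lemma}\label{merit}
Let every $f_i$ be $\mu$-strongly convex.

(i) The closed convex set $S(x)$ has diameter at most $\sqrt{8\Delta(x)/\mu}$. In particular, $x$ is a Pareto optimum if $\Delta(x)=0$.

(ii) If $f_i(x')\le f_i(x)-\delta$ for all $i$, then $\Delta(x')\le\Delta(x)-\delta$.

(iii) If $\xi$ is a subgradient at $x$ of a convex combination $\bar f$ of the $f_i$, then $\Delta(x)\le\|\xi\|^2/(2\mu)$.
\end{lemma}

\begin{proof}
At the midpoint of $y,y'\in S(x)$, each $f_i$ is at most $f_i(x)-\mu\|y-y'\|^2/8$. This gives (i). Part (ii) follows from the definition. For (iii), use $\Delta(x)\le\bar f(x)-\min\bar f$ and the strong convexity of $\bar f$.
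\end{proof}

For $A,B\succ0$ and $u\ne0$, write
\[
\BFGS(B,A,u)=B-\frac{Buu^TB}{u^TBu}+\frac{Auu^TA}{u^TAu}.
\]
The matrix $B_+=\BFGS(B,A,u)$ is positive definite. The standard inverse and determinant formulas \cite[Chapter 6]{NW} can be written as
\begin{equation}\label{inv}
B_+^{-1}-A^{-1}=P_u^A(B^{-1}-A^{-1})(P_u^A)^T,\qquad \det B_+=\frac{u^TAu}{u^TBu}\det B .
\end{equation}

\begin{lemma}[see \cite{RN}]\label{sandwich}
If $a^{-1}A\preceq B\preceq bA$ with $a,b\ge1$, then $a^{-1}A\preceq B_+\preceq bA$.
\end{lemma}

\begin{proof}
The hypothesis says $(b^{-1}-1)A^{-1}\preceq B^{-1}-A^{-1}\preceq(a-1)A^{-1}$. Apply \eqref{inv} and $P_u^AA^{-1}(P_u^A)^T=A^{-1}-uu^T/u^TAu\preceq A^{-1}$.
\end{proof}

\section{The quasi-Newton method for (CMOP)}

\begin{condition}\label{smooth}
There are $0<\mu\le L$ and $M\ge0$ such that, for all $i$, $x$ and $y$,
\[
\mu I\preceq\nabla^2g_i(x)\preceq LI,\qquad \|\nabla^2g_i(x)-\nabla^2g_i(y)\|\le M\|x-y\| .
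\]
\end{condition}

We assume this from now on, and put $\kappa=L/\mu$ and $\mathcal A=\{A:\mu I\preceq A\preceq LI\}$. The method below is Algorithm 3.1 of \cite{PY}, with backtracking started from the unit step as described there. The requirement $B_i^0\in\mathcal A$ can always be met by enlarging $[\mu,L]$.

\begin{algo}\label{alg}\

Step 1. Take $\rho,\zeta\in(0,1)$, $x^0\in\R^n$ and $B_1^0,\dots,B_m^0\in\mathcal A$. Put $k=0$.

Step 2. Let $d^k$ be the minimizer and $\alpha_k$ the minimum of $\max_i\theta_i^k(d)$, where
\[
\theta_i^k(d)=\nabla g_i(x^k)^Td+\tfrac12d^TB_i^kd+h_i(x^k+d)-h_i(x^k).
\]

Step 3. Stop if $d^k=0$.

Step 4. Let $\lambda_k$ be the largest $\lambda\in\{1,\zeta,\zeta^2,\dots\}$ with $f_i(x^k+\lambda d^k)\le f_i(x^k)+\rho\lambda\alpha_k$ for all $i$.

Step 5. Put $s^k=\lambda_kd^k$, $x^{k+1}=x^k+s^k$, $y_i^k=\nabla g_i(x^{k+1})-\nabla g_i(x^k)$ and
\[
B_i^{k+1}=B_i^k-\frac{B_i^ks^k(s^k)^TB_i^k}{(s^k)^TB_i^ks^k}+\frac{y_i^k(y_i^k)^T}{(s^k)^Ty_i^k}.
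\]
Increase $k$ by one and return to Step 2.
\end{algo}

Write $\Delta_k=\Delta(x^k)$. The optimality condition of Step 2 provides weights $w_i\ge0$ with sum one and vectors $\xi_i\in\partial h_i(x^k+d^k)$ such that
\begin{equation}\label{kkt}
\sum_iw_i\big(\nabla g_i(x^k)+B_i^kd^k+\xi_i\big)=0 .
\end{equation}
If the algorithm stops, then $\Delta_k=0$ by Lemma \ref{merit}(iii). We then put $x^j=x^k$ for $j>k$, and statements about steps and matrices refer to the iterations actually performed.

With $u_k=d^k/\|d^k\|$ and $\bar A_i^k=\int_0^1\nabla^2g_i(x^k+\tau s^k)\,d\tau\in\mathcal A$, Step 5 reads
\[
B_i^{k+1}=\BFGS(B_i^k,\bar A_i^k,u_k).
\]
By \eqref{inv}, the errors of the $m$ matrices are therefore governed by projections along the same directions, taken in different inner products. This leads to the following notion.

\begin{definition}
Let $u_0,\dots,u_{T-1}$ be arbitrary unit vectors and let $0<\varepsilon\le1/2$. An index $k$ is \emph{bad for} $A$ if $\|P_{u_0}^AP_{u_1}^A\cdots P_{u_{k-1}}^Au_k\|>\varepsilon$. It is \emph{bad} if it is bad for some $A\in\mathcal A$.
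\end{definition}

Part (i) of the next theorem is the classical Frobenius norm argument \cite{BDM}. Part (ii) is what removes the dependence on $m$.

\begin{theorem}\label{proj}
(i) For each $A\in\mathcal A$, at most $n\kappa/\varepsilon^2$ indices are bad for $A$.

(ii) For each integer $N\ge n$ there is a positive integer
\[
T\le C(n,\kappa,N)\big(\varepsilon^{-2}\ln(1/\varepsilon)\big)^{2^{n-1}-1}
\]
such that every sequence of $T$ unit vectors has at most $nT/N$ bad indices.
\end{theorem}

\begin{proof}
Scaling $A$ does not change the projections, so we assume $I\preceq A\preceq\kappa I$.

(i) Let $Q_k=P_{u_0}^A\cdots P_{u_{k-1}}^A$. The squared Frobenius norm of $Q_k$ in the $A$-inner product equals $n$ for $k=0$. From $k$ to $k+1$ it decreases by $\|Q_ku_k\|_A^2/\|u_k\|_A^2$, which exceeds $\varepsilon^2/\kappa$ if $k$ is bad for $A$.

(ii) Put
\[
\eta=\frac{\varepsilon}{2\,n!\,\kappa^{(n+1)/2}},\qquad Q=N\big\lceil1+2\eta^{-2}\ln(\kappa/\varepsilon^2)\big\rceil,\qquad T_1=N,\qquad T_{d+1}=QT_d^2 .
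\]
Then $T=T_n=Q^{2^{n-1}-1}N^{2^{n-1}}$ has the stated size. Suppose that $I_n=\{0,\dots,T_n-1\}$ contains more than $nT_n/N$ bad indices.

If $k$ is bad for $A$, define its \emph{backward orbit} by $z_k=u_k$ and $z_t=P_{u_t}^Az_{t+1}$ for $0\le t<k$. For these $t$,
\begin{equation}\label{orbit}
\langle z_t,u_t\rangle_A=0,\qquad \|z_{t+1}-z_t\|_A^2=\|z_{t+1}\|_A^2-\|z_t\|_A^2,\qquad \varepsilon<\|z_t\|_A\le\|z_{t+1}\|_A\le\sqrt\kappa .
\end{equation}

\emph{Choice of $n$ orbits.} Let $1\le d\le n-1$, and suppose that $I_{d+1}$ is an interval of $T_{d+1}$ indices, more than $(d+1)T_{d+1}/N$ of which are bad. Let $k_d$ be its last bad index, $A_d$ a matrix for which $k_d$ is bad, and $z^d$ the backward orbit. Cut $I_{d+1}$ into blocks of length $T_d$. Call a block $[a,a+T_d)$ with $a+T_d\le k_d$ \emph{quiet} if
\[
\|z^d_{a+T_d}\|_{A_d}^2\le(1+\eta^2/T_d)\|z^d_a\|_{A_d}^2 .
\]
By \eqref{orbit}, at most $2T_d\eta^{-2}\ln(\kappa/\varepsilon^2)$ of the blocks before $k_d$ are not quiet. Together with the block containing $k_d$, they hold at most $T_{d+1}/N$ indices. Later blocks hold no bad index. Hence some quiet block $I_d$ contains more than $dT_d/N$ bad indices. By \eqref{orbit} and the Cauchy--Schwarz inequality,
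\begin{equation}\label{quiet}
\sum_{t\in I_d}\|z^d_{t+1}-z^d_t\|_{A_d}\le\eta\|z^d_j\|_{A_d}\qquad\text{for all }j\in I_d .
\end{equation}
This defines $I_n\supset\dots\supset I_1$, and $I_1$ contains at least two bad indices. Let $k_0$ be the last one, with matrix $A_0$ and orbit $z^0$. Put $j=k_0-1\in I_1$. Then $j<k_0<\dots<k_{n-1}$.

\emph{The contradiction.} Consider the $n\times n$ matrix
\[
G_{ab}=\frac{\langle z_j^a,z_j^b\rangle_{A_a}}{\|z_j^a\|_{A_a}\|z_j^b\|_{A_b}},\qquad 0\le a,b\le n-1 .
\]
The $n$ vectors $A_az_j^a$ are orthogonal to $u_j$, so they are linearly dependent and $\det G=0$. Also $G_{aa}=1$ and $|G_{ab}|\le\sqrt\kappa$.

Let $a>b$, so that $[j,k_b]\subset I_a$, and put $\phi_t=\langle z_t^a,z_t^b\rangle_{A_a}$. Since $z^b_{k_b}=u_{k_b}$, we have $\phi_{k_b}=0$. For $j\le t<k_b$, the difference $z_t^b-z_{t+1}^b$ is a multiple of $u_t$, which is $A_a$-orthogonal to $z_t^a$. Therefore
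\[
|\phi_t-\phi_{t+1}|=|\langle z_t^a-z_{t+1}^a,z_{t+1}^b\rangle_{A_a}|\le\kappa\|z_t^a-z_{t+1}^a\|_{A_a}.
\]
Summing and using \eqref{quiet} gives $|G_{ab}|\le\kappa\eta/\varepsilon$. In the expansion of $\det G$, every term except the diagonal one contains an entry with $a>b$. Thus $|\det G-1|\le n!\,\kappa^{(n-1)/2}\kappa\eta/\varepsilon=1/2$, which contradicts $\det G=0$.
\end{proof}

\section{Convergence analysis}

We use the hypothesis of the convergence theorem in \cite{PY}. Proposition \ref{auto} gives cases in which it is automatic. No upper bound on the matrices is assumed.

\begin{condition}\label{low}
There is $\sigma>0$ such that $B_i^k\succeq\sigma I$ for all $i$ and $k$.
\end{condition}

In this section, constants depend only on $n,\mu,L,M,\sigma,\rho,\zeta$, an upper bound for $\Delta_0$, and the exponents $\gamma,\beta$ where these occur. They never depend on $m$ or on the $h_i$. The letters $C$ and $c$ denote positive constants whose values may change.

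\begin{lemma}\label{descent}
Suppose that at iteration $k$ we have $\sigma I\preceq B_i^k\preceq bI$ for all $i$, where $b\ge\mu$. Then
\[
\alpha_k\le-\frac\sigma2\|d^k\|^2,\qquad \lambda_k\ge\underline\lambda:=\zeta\min\{1,\sigma/L\},\qquad \Delta_{k+1}\le\Big(1-\frac{\rho\underline\lambda\mu}{b}\Big)\Delta_k .
\]
\end{lemma}

\begin{proof}
The first inequality, which is \cite[Theorem 3.1(i)]{PY}, holds because $\max_i\theta_i^k$ is $\sigma$-strongly convex and vanishes at $0$. For $0<\lambda\le\min\{1,\sigma/L\}$, convexity of $h_i$ gives
\[
f_i(x^k+\lambda d^k)-f_i(x^k)\le\lambda\theta_i^k(d^k)+\tfrac12\lambda(L\lambda-\sigma)\|d^k\|^2\le\lambda\alpha_k ,
\]
which proves the second. Finally, let $\tau=\mu/b\le1$. For every $y$,
\[
\theta_i^k(\tau(y-x^k))\le\tau\big[\nabla g_i(x^k)^T(y-x^k)+\tfrac\mu2\|y-x^k\|^2+h_i(y)-h_i(x^k)\big]\le\tau\big(f_i(y)-f_i(x^k)\big).
\]
Hence $\alpha_k\le-\tau\Delta_k$, and Step 4 and Lemma \ref{merit}(ii) give the third inequality.
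\end{proof}

\begin{lemma}\label{linear}
Under Condition \ref{low}, the sequence $\{x^k\}$ converges to a Pareto optimum $x^*$, and there is a constant $q\in(0,1)$ such that, for all $i$ and $k$,
\[
\|B_i^k\|\le C,\qquad \|x^k-x^*\|^2\le8\Delta_k/\mu\le Cq^k .
\]
\end{lemma}

\begin{proof}
Each update increases the trace by at most $\|y_i^k\|^2/(s^k)^Ty_i^k\le L$. So $\|B_i^k\|\le(n+k)L$, and Lemma \ref{descent} gives $\Delta_k\le C(k+1)^{-a}$ for a constant $a\in(0,1)$. By Lemma \ref{merit}, the nested sets $S(x^k)$ shrink to a point $x^*$, with $\|x^k-x^*\|^2\le8\Delta_k/\mu$ and $\Delta(x^*)=0$.

Fix $i$ and omit it from the notation. Put $A=\nabla^2g(x^*)$ and $e_k=M\sqrt{8\Delta_k/\mu^3}$. Then $\|\bar A^k-A\|\le\mu e_k$, so $(1+e_k)^{-1}A\preceq\bar A^k\preceq(1+e_k)A$. We use the function $\psi(B)=\tr(A^{-1}B)-\ln\det(A^{-1}B)$ of Byrd and Nocedal \cite{BN}. Write $B,s,y$ for $B^k,s^k,y^k$, and put $\tau=s^TBs/s^TAs$. By \eqref{inv} and the Cauchy--Schwarz inequality,
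\begin{align*}
\psi(B^{k+1})-\psi(B^k)&=\frac{y^TA^{-1}y}{s^Ty}-\frac{s^TBA^{-1}Bs}{s^TBs}+\ln\tau+\ln\frac{s^TAs}{s^Ty}\\
&\le1+e_k-\tau+\ln\tau+\ln(1+e_k)\le2e_k .
\end{align*}
Since $t-\ln t\ge t/2$ for $t>0$, we have $\|B\|\le2L\psi(B)$. Consequently
\begin{equation}\label{boot}
\max_i\|B_i^k\|\le C+C\sum_{j<k}\sqrt{\Delta_j}.
\end{equation}
The right side is at most $C(k+1)^{1-a/2}$, so Lemma \ref{descent} now gives $\Delta_k\le C\exp(-ck^{a/2})$. The sums in \eqref{boot} are therefore bounded by a constant. A third application of Lemma \ref{descent} gives the linear rate.
\end{proof}

\begin{lemma}\label{step}
Assume Condition \ref{low}, and put $A_i=\nabla^2g_i(x^*)$. For $0\le t\le k$,
\[
\Delta_{k+1}\le C\Big(\max_i\|P_{u_t}^{A_i}\cdots P_{u_{k-1}}^{A_i}u_k\|^2+q^t\Big)\Delta_k .
\]
\end{lemma}

\begin{proof}
Since $x^{k+1}\in S(x^k)$ and $\lambda_k\ge\underline\lambda$, we have $\|d^k\|^2\le C\Delta_k$. Put
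\[
\delta_k=\max_i\max_{0\le\tau\le1}\|(B_i^k-\nabla^2g_i(x^k+\tau d^k))u_k\| .
\]
We first show that $\Delta_{k+1}\le C\delta_k^2\Delta_k$. If $\delta_k>(1-\rho)\sigma$, this follows from $\Delta_{k+1}\le\Delta_k$. Otherwise Taylor's formula and Lemma \ref{descent} give
\[
f_i(x^k+d^k)-f_i(x^k)\le\alpha_k+\tfrac12\delta_k\|d^k\|^2\le\rho\alpha_k,
\]
so $\lambda_k=1$. By \eqref{kkt}, the vector $\sum_iw_i(y_i^k-B_i^kd^k)$ is then a subgradient of $\sum_iw_if_i$ at $x^{k+1}$. Its norm is at most $\delta_k\|d^k\|$, and Lemma \ref{merit}(iii) proves the claim.

To estimate $\delta_k$, fix $i$ and write $A=A_i$, $H^j=(B_i^j)^{-1}$ and $P_j=P_{u_j}^A$. The expression for $B_+^{-1}$ in \eqref{inv} is Lipschitz in $A\in\mathcal A$, uniformly in $u$ and in $B\succeq\sigma I$. As $\|\bar A_i^j-A\|\le Cq^{j/2}$, it follows that
\[
\|H^{j+1}-A^{-1}-P_j(H^j-A^{-1})P_j^T\|\le Cq^{j/2}.
\]
Every product of the $P_j$ has norm at most $\sqrt\kappa$. With $\Pi=P_{k-1}\cdots P_t$, we obtain
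\[
\|H^k-A^{-1}-\Pi(H^t-A^{-1})\Pi^T\|\le Cq^{t/2}.
\]
Now $(B_i^k-A)u_k=-B_i^k(H^k-A^{-1})Au_k$ and $\Pi^TA=AP_t\cdots P_{k-1}$. Hence
\[
\|(B_i^k-A)u_k\|\le C\|P_t\cdots P_{k-1}u_k\|+Cq^{t/2}.
\]
Together with $\|\nabla^2g_i(x^k+\tau d^k)-A\|\le Cq^{k/2}$, this gives the required bound on $\delta_k$.
\end{proof}

\begin{theorem}\label{upper}
Assume Conditions \ref{smooth} and \ref{low}, and let $x^*$ be the Pareto optimum to which Algorithm \ref{alg} converges.

(i) If $0<\gamma<1/(2^n-2)$, then $\|x^k-x^*\|\le Ck^{-\gamma k}$ for all $k\ge1$, whatever the value of $m$.

(ii) If $0<\beta<1$ and $0<\gamma<(1-\beta)/2$, then $\|x^k-x^*\|\le Ck^{-\gamma k}$ whenever $m\le k^\beta$.
\end{theorem}

\begin{proof}
By Lemma \ref{linear}, we may assume that $k$ exceeds a suitable constant and that the algorithm has not stopped before iteration $k$. Choose $\gamma'>\gamma$ in the same open interval as $\gamma$, and an integer $N>n$ with $(1-n/N)\gamma'>\gamma$. Put $\varepsilon=k^{-\gamma'}$ and $t_0=\lceil\sqrt k\rceil$, so that $q^{t_0}\le\varepsilon^2$.

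In case (i), the number $T$ of Theorem \ref{proj}(ii) is $o(k)$, since $\gamma'(2^n-2)<1$. Cut $[t_0,k)$ into blocks of length $T$ and a shorter remainder. Apply that theorem to each block, and Lemma \ref{step} with $t$ the first index of the block. We find that
\begin{equation}\label{good}
\Delta_{j+1}\le C\varepsilon^2\Delta_j
\end{equation}
for at least $(1-n/N-o(1))k$ indices $j<k$.

In case (ii), apply Theorem \ref{proj}(i) on $[t_0,k)$ to each $A_i$. Then \eqref{good} holds for all but $t_0+mn\kappa\varepsilon^{-2}=o(k)$ indices $j<k$.

At the remaining indices, $\Delta_{j+1}\le\Delta_j$. In both cases, for large $k$,
\[
\Delta_k\le(Ck^{-2\gamma'})^{(1-n/N-o(1))k}\Delta_0\le k^{-2\gamma k}\Delta_0 .
\]
The inequality $\|x^k-x^*\|^2\le8\Delta_k/\mu$ completes the proof.
\end{proof}

\begin{proposition}\label{auto}
There is $\delta_*>0$, depending only on $\mu,L,\rho,\zeta$, such that Condition \ref{low} holds with $\sigma=\mu/(2\kappa)$ whenever $M^2\Delta_0\le\delta_*$. In particular, it holds for every $x^0$ if all $g_i$ are quadratic.
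\end{proposition}

\begin{proof}
Let $q$ be the contraction factor of Lemma \ref{descent} for this $\sigma$ and $b=2\kappa L$. Put $e_j=M\sqrt{8\Delta_0q^j/\mu^3}$ and $\kappa_k=\kappa\prod_{j<k}(1+e_j)$. For small $\delta_*$, every $\kappa_k$ is at most $2\kappa$. We show by induction that
\[
\sigma I\preceq B_i^k\preceq bI,\qquad \Delta_k\le q^k\Delta_0,\qquad \kappa_k^{-1}\bar A_i^k\preceq B_i^k\preceq\kappa_k\bar A_i^k .
\]
These hold for $k=0$. If they hold for $k$, Lemma \ref{sandwich} gives $\kappa_k^{-1}\bar A_i^k\preceq B_i^{k+1}\preceq\kappa_k\bar A_i^k$, and hence the first assertion for $k+1$. Lemma \ref{descent} gives the second. The points $x^k,x^{k+1},x^{k+2}$ lie in $S(x^k)$, so $\|\bar A_i^{k+1}-\bar A_i^k\|\le\mu e_k$, which gives the third.
\end{proof}

\section{Sharpness of the rate}

\begin{theorem}\label{lower}
There is an absolute constant $C_0$ with the following property. Fix $n$ and $\beta$ with $0<\beta\le1-C_02^{-n}$. For every large $k$ there are an instance of (CMOP) and a point $x^0$ with
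\[
m\le k^\beta,\qquad g_i(x)=\tfrac12x^TA_ix,\qquad \tfrac12I\preceq A_i\preceq\tfrac32I,\qquad \Delta_0\le42,
\]
such that Algorithm \ref{alg}, with $B_i^0=2I$ and any $\rho,\zeta\in(0,1)$, satisfies
\[
\|x^k-x^*\|\ge k^{-(1-\beta+o(1))k}\qquad(k\to\infty).
\]
\end{theorem}

These instances satisfy the hypotheses of Theorem \ref{upper} with $\mu=\sigma=1/2$, $L=2$ and $M=0$, by Lemma \ref{sandwich}.

In the construction, almost all steps lie in one plane. Each matrix keeps part of its initial error outside this plane, where those steps cannot correct it. Short sequences of other steps bring the errors into the plane, one objective at a time. We first show that the $h_i$ can force prescribed directions, then construct the directions, and prove the theorem last.

\subsection*{Forcing the directions}

Take matrices $\frac12I\preceq A_i\preceq\frac32I$ and unit vectors $u_0,\dots,u_{K-1}$. Define
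\[
B_i^0=2I,\qquad B_i^{j+1}=\BFGS(B_i^j,A_i,u_j),\qquad E_i^j=B_i^j-A_i,\qquad \Pi_i^j=P_{u_{j-1}}^{A_i}\cdots P_{u_0}^{A_i}.
\]
By Lemma \ref{sandwich}, $0\preceq E_i^j\preceq3A_i\preceq5I$. Moreover,
\begin{equation}\label{Elow}
E_i^j\succeq\tfrac14(A_i\Pi_i^jv)(A_i\Pi_i^jv)^T\qquad\text{if }\|v\|_{A_i}=1 .
\end{equation}
To see this, drop the indices. We have $A^{-1}-\frac12I\succeq\frac14A^{-1}\succeq\frac14vv^T$, so \eqref{inv} gives $A^{-1}-B^{-1}\succeq\frac14\Pi vv^T\Pi^T$. Now use $E-A(A^{-1}-B^{-1})A=EB^{-1}E\succeq0$.

Let $i_j$ be the least index maximizing $u_j^TE_i^ju_j$, and put
\[
\eta_j=|u_{j+1}^TE_{i_j}^ju_j|\quad(0\le j\le K-2),\qquad \eta_{-1}=\eta_0 .
\]
The next proof uses the usual interpolation of a strongly convex function by a maximum of quadratics (see \cite{THG}).

\begin{lemma}\label{force}
Suppose that all $\eta_j>0$, and let $g_i(x)=\frac12x^TA_ix$. There are convex functions $h_i$ and a point $x^0$ with $\Delta_0\le42$ such that Algorithm \ref{alg}, with $B_i^0=2I$, satisfies
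\[
\|x^k-x^*\|\ge\frac{r_k}2\quad(k\le K-2),\qquad\text{where }r_k=\prod_{j=0}^{k-1}\frac{\min\{\eta_{j-1},\eta_j\}}{200}.
\]
\end{lemma}

\begin{proof}
Changing the signs of the $u_j$ affects neither the matrices nor the $i_j$, so we may assume $u_{j+1}^TE_{i_j}^ju_j=\eta_j$. Note that $r_{j+1}\le r_j/40$. Put $x^0=0$ and $x^{j+1}=x^j+r_ju_j$. For $1\le j\le K-1$, define
\[
\xi_j=-r_{j-1}E_{i_{j-1}}^{j-1}u_{j-1},\qquad \varphi_j(x)=40r_j^2+\xi_j^T(x-x^j)+5\|x-x^j\|^2 .
\]
The function $f=\max_j\varphi_j$ is $10$-strongly convex, so $h_i=f-g_i$ is convex. All objectives then equal $f$, whose minimizer $x^*$ is the only Pareto optimum.

If $0\le l<j$, then $\|x^l-x^j\|\le2r_l$ and $\|\xi_j\|\le5r_l$. Hence $\varphi_j(x^l)\le(1+10+20)r_l^2\le40r_l^2$. If $j<l\le K-1$, then $x^l-x^j=r_ju_j+w$ with $\|w\|\le2r_{j+1}\le r_j\eta_{j-1}/100$. Hence
\[
\xi_j^T(x^l-x^j)\le-\tfrac12r_{j-1}r_j\eta_{j-1}\le-100r_j^2,\qquad \varphi_j(x^l)\le(40-100+20)r_j^2<0 .
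\]
It follows that $f(x^l)=\varphi_l(x^l)$ and $\xi_l\in\partial f(x^l)$ for $1\le l\le K-1$. Also $f(x^0)\le40$ and $\min f\ge\min\varphi_1\ge-25/20$, so $\Delta_0\le42$.

Suppose that the algorithm has reached $x^j$ with matrices $B_i^j$, where $j\le K-2$. Then
\[
\theta_i^j(d)=f(x^j+d)-f(x^j)+\tfrac12d^TE_i^jd .
\]
The vector $r_ju_j$ minimizes $\theta_{i_j}^j$, because $\xi_{j+1}\in\partial f(x^{j+1})$. At this vector $\theta_{i_j}^j$ is the largest of the $\theta_i^j$, so $d^j=r_ju_j$. The unit step is accepted, since $f(x^{j+1})-f(x^j)\le\alpha_j\le\rho\alpha_j$. By induction the algorithm generates $x^0,\dots,x^{K-1}$. Finally, strong convexity gives $\|x^{k+1}-x^*\|\le\|\xi_{k+1}\|/10\le r_k/2$, and therefore $\|x^k-x^*\|\ge r_k/2$.
\end{proof}

\subsection*{Rotations made of projections}

Let $\bar l=n-4$, and name the coordinate vectors $e_0,p_1,p_2,p_3,e_1,\dots,e_{\bar l}$. Put
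\[
X=\spn(p_1,p_2,p_3),\qquad Y_l=\spn(e_1,\dots,e_l),\qquad V_l=\R e_0\oplus X\oplus Y_l .
\]
From now on, every matrix $A$ satisfies $\frac12I\preceq A\preceq\frac32I$ and acts as the identity on $\R e_0\oplus X$.

For linearly independent $v,v'$, let $R_A(v,v')$ be the $A$-orthogonal map that rotates $\spn(v,v')$, taking the ray of $v$ to the ray of $v'$, and fixes the $A$-orthogonal complement of this plane. A \emph{word of level $l$} is a finite list of such pairs $(v,v')$ in $X\oplus Y_l$. Its \emph{value} $W(A)$ is the composition of the maps $R_A(v,v')$, applied in the listed order. Words can be multiplied and inverted. We identify $SO(3)$ with the rotations of $X$, extended by the identity on $X^\perp$. Each of them is the value, for all $A$ at once, of a word of length at most two.

That many slowly turning projections act like a rotation is familiar from the quantum Zeno effect \cite{AV}. Here the same directions must serve every $A$.

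\begin{lemma}\label{zeno}
For every word of level $l$ and length $\ell$, and every integer $T\ge1$, there is a list of $3T\ell$ unit vectors in $V_l$ with the following property. For every $A$ and every $z\perp e_0$, successive $A$-orthogonal projection along these vectors maps $z$ to $W(A)z+O(\ell\|z\|/T)$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Given independent $v,v'$, let $v_0,\dots,v_T$ be equally spaced unit vectors on the shorter arc from $v/\|v\|$ to $v'/\|v'\|$. The $A$-angle $\vartheta_j$ between $v_{j-1}$ and $v_j$ is $O(1/T)$. Let $v_j^\perp$ be the $A$-unit vectors in this plane that are $A$-orthogonal to $v_j$, oriented consistently. Then $P_{v_j}^Av_{j-1}^\perp=\cos\vartheta_j\,v_j^\perp$, and $\prod_j\cos\vartheta_j=1-O(1/T)$. The projections fix the $A$-orthogonal complement of the plane. So $P_{v_T}^A\cdots P_{v_1}^A$ differs from $R_A(v,v')$ by $O(1/T)$ on the $A$-orthogonal complement of $v$. The rotation maps this complement onto that of $v'$.

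For a pair $(v,v')$ of the word, use the three arcs from $e_0$ to $v$, from $v$ to $v'$, and from $v'$ to $e_0$. Both $v$ and $v'$ are $A$-orthogonal to $e_0$, and evaluation on $e_0$, $v$ and $v_0^\perp$ shows that
\[
R_A(v',e_0)R_A(v,v')R_A(e_0,v)=R_A(v,v').
\]
This map preserves $e_0^\perp$. No map involved increases $\|\cdot\|_A$, so the errors of the $3\ell$ arcs add up.
\end{proof}

Let $Z\in SO(3)$ be the half-turn about $p_3$. Part (i) of the next lemma adapts the error cancellation used for composite pulses \cite{BHC,SCHL}. Part (ii) is Barrington's commutator construction \cite{Bar}.

\begin{lemma}\label{gates}
There are an absolute constant $C_1\ge1$ and maps $\Phi(W)$ and $\Psi(W,W')$ on $SO(3)$, each a fixed finite product of its arguments, their inverses and constant rotations, such that for $\omega,\omega'\in\{0,1\}$:

(i) $\|\Phi(W)-Z^\omega\|\le C_1\|W-Z^\omega\|^2$ for all $W$;

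(ii) $\Psi(Z^\omega,Z^{\omega'})=Z^{\omega\omega'}$.
\end{lemma}

\begin{proof}
Write $[U,W]=UWU^{-1}W^{-1}$, and let $\exp(\xi)$ be the rotation with rotation vector $\xi\in X$. Then $U\exp(\xi)U^{-1}=\exp(U\xi)$, and small rotation vectors add under multiplication up to second-order terms.

(i) It suffices to treat $W=\exp(\xi)Z^\omega$ with $\xi$ small. The half-turns $Z_1,Z_2,Z_3$ about the coordinate axes commute with $Z$ and have sum $-I$ on $X$. Thus $[Z_a,W]=\exp(Z_a\xi)\exp(-\xi)$, and
\[
\Gamma:=[Z_1,W][Z_2,W][Z_3,W]=\exp\big(-4\xi+O(\|\xi\|^2)\big).
\]
Let $U_1,\dots,U_6$ be the rotations about the coordinate axes by $\pm\vartheta$, where $\cos\vartheta=-7/16$. Their sum on $X$ is $(2+4\cos\vartheta)I=I/4$. Hence
\[
\Phi(W):=\Big(\prod_{a=1}^6U_a\Gamma U_a^{-1}\Big)W=\exp\big(O(\|\xi\|^2)\big)Z^\omega .
\]

(ii) Let $U$ turn $p_3$ through the angle $\pi/4$. The commutator $[Z^\omega,UZ^{\omega'}U^{-1}]$ is $I$ unless $\omega=\omega'=1$. In that case it is the square of the quarter-turn $ZUZU^{-1}$, so it is a half-turn. A fixed conjugation takes it to $Z$.
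\end{proof}

\subsection*{The objectives and the directions}

Fix an integer $c\ge3$ such that $\Theta=2^c$ satisfies $C_1\pi/(\Theta-1)\le1/2$. Put $D_l=l(l-1)/2$, and fix $l_0\ge10$ with $D_{l_0}\ge30c$. Both $c$ and $l_0$ are absolute constants. Define positive rational numbers by $\chi_{l_0}=1$, $J_{l_0}=1/D_{l_0+1}$ and, for $l>l_0$,
\[
\nu_l=\Big(1-\frac{15c}{D_l}\Big)\chi_{l-1},\qquad \chi_l=\chi_{l-1}+\nu_l,\qquad J_l=J_{l-1}+\frac{\nu_l}{D_l}.
\]
Since $\chi_l\ge\frac32\chi_{l-1}$, the quotient $\chi_{l-1}/D_l$ grows by a factor of at least $6/5$ when $l$ increases by one. Hence $J_l\le7\chi_{l-1}/D_l$, and
\begin{equation}\label{budget}
\nu_l+2cJ_l<\chi_{l-1}.
\end{equation}
Because $\sum1/D_l<\infty$, the ratio $\chi_l/2^l$ is bounded away from zero. We can therefore choose an absolute constant $C_0\ge2^{l_0+4}$ with $1/\chi_l\le C_02^{-l-4}$ for all $l\ge l_0$. The hypothesis of Theorem \ref{lower} then implies $\bar l>l_0$ and $\beta\le1-1/\chi$, where $\chi=\chi_{\bar l}$.

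Given a large $k$, let $t$ be the largest multiple of the least common denominator of $J_{l_0},\dots,J_{\bar l}$ with $2^{(\chi-1)t}\le k^\beta$. Put
\[
m=2^{(\chi-1)t},\qquad K_0=\lceil(k+2)/m\rceil,\qquad \varepsilon=K_0^{-1/2}.
\]
Asymptotic notation now refers to $k\to\infty$ with $n,\beta$ fixed, and is uniform over the objectives. We have
\begin{equation}\label{sizes}
m\asymp k^\beta,\qquad K_0\asymp k^{1-\beta},\qquad K_0\ge k^{1/\chi}\ge2^t .
\end{equation}

An objective is labelled by one string of bits for each level $l_0<l\le\bar l$. The string of level $l$ consists of the $\nu_lt$ bits
\[
\omega_{abs}\in\{0,1\},\qquad 1\le a<b\le l,\qquad J_{l-1}t<s\le J_lt .
\]
There are exactly $m$ labels. Set all other $\omega_{abs}$ equal to zero. The matrix $A$ of the objective has unit diagonal, and its only other nonzero entries are given, for $1\le a<b\le\bar l$, by
\[
e_a^TAe_b=e_b^TAe_a=\tan^2\phi_{ab}-1,\qquad \phi_{ab}=\frac\pi4+\pi\sum_s\omega_{abs}\Theta^{-s}.
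\]
Only $s>J_{l_0}t$ occurs, so $A=I+o(1)$. Let $\hat e_1,\dots,\hat e_{\bar l}$ be obtained from $e_1,\dots,e_{\bar l}$ by Gram--Schmidt orthonormalization in the $A$-inner product. Then $\hat e_l=e_l+o(1)$, and $\hat e_l$ is $A$-orthogonal to $V_{l-1}$.

\begin{lemma}\label{select}
Let $l_0<l\le\bar l$. There is an integer $\ell_l=t^{O(1)}2^{cJ_lt}$ such that, for each $w\in\{0,1\}^{\nu_lt}$, some word of level $l$ and length at most $\ell_l$ has the following values.

(i) If the level $l$ string of an objective differs from $w$, then $\|W(A)-I\|\le t^{O(1)}2^{-t^2}$.

(ii) If it equals $w$, then $W(A)\hat e_l=\hat e_{l-1}+o(1)$.
\end{lemma}

\begin{proof}
Fix a bit position $(a,b,s)$ of level $l$. The vector $v=(e_a+e_b)/\sqrt2$ has $\|v\|_A=\tan\phi_{ab}$, so $R_A(p_1,p_1+v)$ rotates through the angle $\phi_{ab}$. Consequently
\[
R_A(v,p_2)\,R_A(p_1,p_1+v)\,R_A(p_2,v)
\]
is the element of $SO(3)$ that rotates about $p_3$ through $\phi_{ab}$. Modulo $2\pi$, the angle $\Theta^s\phi_{ab}$ is within $\pi/(\Theta-1)$ of $\pi\omega_{abs}$. Thus the $\Theta^s$-th power of this word has a value within $1/(2C_1)$ of $Z^{\omega_{abs}}$.

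Apply $\Phi$ to this power $\lceil2\log_2t\rceil$ times. Each application multiplies the length by at most an absolute constant. We get a word of length at most $t^{O(1)}\Theta^s$ whose value is within $2^{-t^2}$ of $Z^{\omega_{abs}}$. If the corresponding bit of $w$ is zero, multiply by $Z$. The value is now close to $Z$ if the objective agrees with $w$ at this position, and close to $I$ otherwise.

Combine these $\nu_lt$ words by $\Psi$ along a binary tree of depth $\lceil\log_2(\nu_lt)\rceil$. Each layer multiplies lengths and errors by at most an absolute constant. The resulting value is within $t^{O(1)}2^{-t^2}$ of $I$ in case (i), and of $Z$ in case (ii).

Finally, conjugate by $R_A(p_1,e_l-e_{l-1})$. This preserves the estimate in case (i). In case (ii), since $A=I+o(1)$, the value tends to the map that is $-I$ on $\spn(e_l-e_{l-1},p_2)$ and $I$ on its orthogonal complement. That map sends $e_l$ to $e_{l-1}$.
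\end{proof}

Let $\mathcal G_{l,w}$ be the list of directions that Lemma \ref{zeno} assigns to this word with $T=t\ell_l2^{\nu_lt}$. Define
\[
\mathcal S_{l_0}=\big(\cos(j\varepsilon)e_0+\sin(j\varepsilon)e_{l_0}\big)_{j=0}^{K_0-1}.
\]
For $l>l_0$, the list $\mathcal S_l$ consists of one \emph{round} for each $w\in\{0,1\}^{\nu_lt}$, in any fixed order. The round of $w$ is $\mathcal G_{l,w}$ followed by $\mathcal S_{l-1}$. All directions of $\mathcal S_l$ lie in $V_l$.

Write $\mathcal S_{\bar l}=(u_0,\dots,u_{K-1})$. It contains one copy of $\mathcal S_{l_0}$ for each choice of strings, that is, one for each objective. Give the number $m$ to the objective of the last copy. Call $j$ \emph{interior} if $j-1,j,j+1$ lie in the same copy.

\begin{lemma}\label{sequence}
We have $k+2\le K=(1+o(1))k$, and all but $o(k)$ indices are interior. For large $k$,
\[
\max_iu_j^TE_i^ju_j\ge\varepsilon^2/36\quad\text{for interior }j,\qquad \|E_m^j\|\ge1/72\quad\text{for all }j<K .
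\]
\end{lemma}

\begin{proof}
By \eqref{sizes}, the list $\mathcal S_{l-1}$ has length at least $2^{\chi_{l-1}t}$. By \eqref{budget}, the length of $\mathcal G_{l,w}$ is at most
\[
3t\ell_l^22^{\nu_lt}=t^{O(1)}2^{(\nu_l+2cJ_l)t}=o(2^{\chi_{l-1}t}).
\]
The number of levels is fixed, so $mK_0\le K=(1+o(1))mK_0$. Since $m=o(k)$, the claims about $K$ and the interior indices follow.

Fix an objective $i$, write $A=A_i$, and follow the vector $v_j=\Pi_i^j\hat e_{\bar l}$. Projections along $\mathcal S_{l-1}$ fix $\hat e_l$ exactly. By Lemmas \ref{zeno} and \ref{select}(i), a round of $\mathcal S_l$ whose string differs from that of $i$ therefore moves $\hat e_l$ by $O(t^{-1}2^{-\nu_lt})$. Projections do not increase errors in $\|\cdot\|_A$, so all rounds before the matching one together move $\hat e_l$ by $O(1/t)$. The matching list $\mathcal G_{l,w}$ then produces $\hat e_{l-1}+o(1)$. Applying this for $l=\bar l,\dots,l_0+1$ shows that $v_j=e_{l_0}+o(1)$ at the start of the copy belonging to $i$.

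On the plane $\spn(e_0,e_{l_0})$, the $A$-inner product is the Euclidean one. During the copy, only the $A$-orthogonal component of $v_j$ in this plane changes. The first projection makes this component $(1+o(1))e_{l_0}$. Each later projection turns it through $\varepsilon$ and multiplies its length by $\cos\varepsilon$. Now $(\cos\varepsilon)^{K_0}\ge1-K_0\varepsilon^2/2=1/2$. Hence $|u_j^TAv_j|\ge\varepsilon/3$ at every index of the copy except the first, and $\|v_j\|_A\ge1/3$ at all indices up to the end of the copy. Both bounds follow from \eqref{Elow}; for the second, take $i=m$ and use $\|Av_j\|^2\ge\frac12\|v_j\|_A^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Lemma \ref{force} requires all $\eta_j$ to be positive, so we perturb the directions. Put $\tau=K^{-3}$. We will choose unit vectors $\tilde u_j$ with $\|\tilde u_j-u_j\|\le\tau$, and mark the resulting quantities with a tilde. For any such choice, telescoping gives $\tilde\Pi_i^j-\Pi_i^j=O(K\tau)$. By \eqref{inv} and the bound $B_i^j,\tilde B_i^j\preceq6I$,
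\begin{equation}\label{pert}
\|\tilde E_i^j-E_i^j\|=O(K^{-2}).
\end{equation}

We use an elementary fact. Given unit vectors $u,a,a'$, there is a unit vector $\tilde u$ within $\tau$ of $u$ with $|a^T\tilde u|\ge\tau/7$ and $|a'^T\tilde u|\ge\tau/7$. Indeed, a suitable unit bisector $w$ of $a$ and $\pm a'$ has $|a^Tw|,|a'^Tw|\ge1/\sqrt2$. Of the three vectors $z\in\{u,u\pm\tau w/2\}$, at most one has $|a^Tz|<\tau/6$, and at most one has $|a'^Tz|<\tau/6$. Normalize a remaining one.

Choose the $\tilde u_j$ successively by this fact. Take for $a$ a leading eigenvector of $\tilde E_m^j$, and for $a'$ the direction of $\tilde E_{\tilde i_{j-1}}^{j-1}\tilde u_{j-1}$ (or $a'=a$ if $j=0$). Lemma \ref{sequence} and \eqref{pert} give, with an absolute $c'>0$,
\[
\|\tilde E_{\tilde i_j}^j\tilde u_j\|\ge\max_i\tilde u_j^T\tilde E_i^j\tilde u_j\ge c'\tau^2 .
\]
So $a'$ is defined at the next index, and $\tilde\eta_j\ge c'K^{-9}/7$ for all $j$.

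If $j$ is interior, then $u_{j+1}=2\cos\varepsilon\,u_j-u_{j-1}$. The secant equation $E_i^ju_{j-1}=0$ gives $u_{j+1}^TE_i^ju_j=2\cos\varepsilon\,u_j^TE_i^ju_j$ for every $i$, in particular for $i=\tilde i_j$. By \eqref{pert}, Lemma \ref{sequence} and $\varepsilon^2\ge1/K$,
\[
\tilde\eta_j\ge2\cos\varepsilon\,\max_iu_j^TE_i^ju_j-O(K^{-2})\ge\varepsilon^2/20 .
\]
Apply Lemma \ref{force} to the perturbed directions. Since all but $o(k)$ indices are interior and $\varepsilon^2\asymp k^{\beta-1}$,
\[
\|x^k-x^*\|\ge\frac12\Big(\frac{\varepsilon^2}{4000}\Big)^k\Big(\frac{c'K^{-9}}{1400}\Big)^{o(k)}=k^{-(1-\beta+o(1))k}.\qedhere
\]
\end{proof}

\begin{corollary}
For $0<\beta\le\infty$, let $\gamma_n(\beta)$ be the supremum of the $\gamma$ such that Conditions \ref{smooth} and \ref{low} imply $\|x^k-x^*\|\le Ck^{-\gamma k}$ whenever $m\le k^\beta$, with $C$ a constant as in Section 4. If $2^n>C_0$, then \eqref{main} holds. In particular, $\gamma_n(\infty)$ is of exact order $2^{-n}$ as $n\to\infty$.
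\end{corollary}

\begin{proof}
Use Theorem \ref{upper}, and apply Theorem \ref{lower} with $\min\{\beta,1-C_02^{-n}\}$ in place of $\beta$.
\end{proof}

\begin{remark}
In these instances, the objectives are different splittings of one function $f$. The slowdown is thus caused by the separate matrices and does not require any conflict between the objectives. If only one splitting is kept, Theorem \ref{upper}(ii) gives every exponent below $1/2$.
\end{remark}

\section{Conclusion}

The BFGS method of \cite{PY} converges R-superlinearly at a rate that does not depend on the number of objectives. The best exponent of such a rate has order $2^{-n}$, and \eqref{main} determines it up to an absolute factor for every polynomial growth of $m$. These are asymptotic statements in fixed dimension. The constant $C$ given by our proof grows very quickly with $n$, and we have not optimized $C_0$.

Two questions remain open. We do not know whether Condition \ref{low} can be removed for nonquadratic $g_i$ and distant starting points while keeping the constants independent of $m$. Also, our lower bound uses the nonsmooth terms, so a better uniform rate may hold when all $h_i$ vanish.

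\begin{thebibliography}{99}

\bibitem{AV} Aharonov, Y., Vardi, M.: Meaning of an individual ``Feynman path''. Phys. Rev. D {\bf 21}, 2235--2240 (1980)

\bibitem{Bar} Barrington, D.A.: Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. J. Comput. System Sci. {\bf 38}, 150--164 (1989)

\bibitem{BHC} Brown, K.R., Harrow, A.W., Chuang, I.L.: Arbitrarily accurate composite pulse sequences. Phys. Rev. A {\bf 70}, 052318 (2004)

\bibitem{BDM} Broyden, C.G., Dennis, J.E., Mor\'e, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. {\bf 12}, 223--245 (1973)

\bibitem{BN} Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. {\bf 26}, 727--739 (1989)

\bibitem{CJTY} Chen, J., Jiang, X., Tang, L., Yang, X.: On the convergence of Newton-type proximal gradient method for multiobjective optimization problems. arXiv:2308.10140 (2023)

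\bibitem{CY} Chen, J., Yang, X.: Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792 (2026)

\bibitem{DM} Dennis, J.E., Mor\'e, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comp. {\bf 28}, 549--560 (1974)

\bibitem{FGS} Fliege, J., Gra\~na Drummond, L.M., Svaiter, B.F.: Newton's method for multiobjective optimization. SIAM J. Optim. {\bf 20}, 602--626 (2009)

\bibitem{J} Jiang, X.: A nonmonotone proximal quasi-Newton method for multiobjective optimization. arXiv:2310.01751 (2023)

\bibitem{JM} Jin, Q., Mokhtari, A.: Non-asymptotic superlinear convergence of standard quasi-Newton methods. Math. Program. {\bf 200}, 425--473 (2023)

\bibitem{NW} Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)

\bibitem{PY} Peng, J.-W., Yao, J.-C.: The quasi-Newton method for the composite multiobjective optimization problems. arXiv:2309.04966 (2023)

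\bibitem{P} Povalej, \v Z.: Quasi-Newton's method for multiobjective optimization. J. Comput. Appl. Math. {\bf 255}, 765--777 (2014)

\bibitem{PS1} Prudente, L.F., Souza, D.R.: A quasi-Newton method with Wolfe line searches for multiobjective optimization. J. Optim. Theory Appl. {\bf 194}, 1107--1140 (2022)

\bibitem{PS2} Prudente, L.F., Souza, D.R.: Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429 (2023)

\bibitem{RN} Rodomanov, A., Nesterov, Y.: Rates of superlinear convergence for classical quasi-Newton methods. Math. Program. {\bf 194}, 159--190 (2022)

\bibitem{SCHL} Sardharwalla, I.S.B., Cubitt, T.S., Harrow, A.W., Linden, N.: Universal refocusing of systematic quantum noise. arXiv:1602.07963 (2016)

\bibitem{TFY} Tanabe, H., Fukuda, E.H., Yamashita, N.: Proximal gradient methods for multiobjective optimization and their applications. Comput. Optim. Appl. {\bf 72}, 339--361 (2019)

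\bibitem{TFY2} Tanabe, H., Fukuda, E.H., Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method. Optim. Lett. {\bf 17}, 333--350 (2023)

\bibitem{THG} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. {\bf 161}, 307--345 (2017)

\end{thebibliography}
\end{document}
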